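# A Sharp Margin Threshold for Gradient Descent on α-loss

Claude

*Autonomous unpublished manuscript*

## Abstract

For $\alpha>1$, $\alpha$-loss gains robustness by discounting the examples that it misclassifies badly. We ask whether this can make it give up on clean data: if a distribution is linearly separable with margin $\gamma$, does gradient descent from the origin learn to separate it? We show that it reaches error $\epsilon$ in $\mathrm{poly}(1/\epsilon)$ steps on all such distributions if and only if $\gamma>(\alpha-1)/(3\alpha-1)$. For the sigmoid loss, the critical margin is $1/3$. Below the threshold, two points in the plane defeat every choice of step sizes. We also determine the worst-case slowdown exactly in the small-margin limit. If $\gamma\to0$ and $(\alpha-1)/\gamma\to2\cos\phi$, the exponent of $1/\epsilon$ in the number of steps tends to $1+2\cos\phi\,e^{(\pi-\phi)\cot\phi}$. This formula comes from a logarithmic spiral along which a sequence of rare examples can steer the iterates.

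## 1 Introduction

A loss function that resists label noise has to limit the influence of examples that disagree with the current classifier. During training, however, a correctly labeled example may also disagree with the current classifier. If its margin falls quickly enough, its influence may fade before it has been learned.

The $\alpha$-loss family, introduced by Liao et al. [2] and developed for classification by Sypherd et al. [1], lets us study this tension quantitatively. An example with large margin $z>0$ receives gradient weight of order $e^{-z}$ for every $\alpha$. An example with large negative margin $z$ receives weight of order $e^{(1-1/\alpha)z}$. Thus $\alpha$ tunes the rate at which misclassified examples are abandoned. The experiments in [1] suggest that raising $\alpha$ costs little accuracy on clean data but slows convergence. We ask how far $\alpha$ can be raised before gradient descent fails on clean, separable data, and how much time is lost before that point.

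**Our Contributions:** We answer these questions in the logistic model, assuming only bounded features and a margin $\gamma$. Let
$$\gamma_\alpha:=\frac{\alpha-1}{3\alpha-1},\qquad \gamma_\infty:=\frac13 .$$

1. For $\gamma>\gamma_\alpha$, we prove that the $\alpha$-risk of gradient descent decays at an explicit polynomial rate, uniformly over distributions and dimensions. Normalized gradient descent, the algorithm considered in [1], converges at an exponential rate.

2. For $\gamma<\gamma_\alpha$, we give a two-point distribution on which the error stays bounded away from zero for all step sizes. At $\gamma=\gamma_\alpha$, gradient descent has no polynomial rate.

3. We show that our exponent is exact in the small-margin limit. For example, with $\alpha=1+\gamma$ it tends to $1+e^{2\pi/(3\sqrt3)}\approx4.35$, whereas exponent $1$ suffices for log-loss.

### 1.1 Related Work

The optimization guarantees for $\alpha$-loss in [1, 3, 4] use the strict local quasi-convexity of Hazan et al. [7]. They apply on a parameter ball of fixed radius, for a range of $\alpha$ that depends on the radius. On separable data the iterates must leave every ball for the risk to vanish. Sypherd et al. [5] show that giving up on examples is beneficial on a particular noisy dataset. Mei et al. [8] establish benign landscapes for nonconvex losses under a statistical model. For $\alpha>1$, $\alpha$-loss coincides with the generalized cross-entropy of Zhang and Sabuncu [6], who report slow training and underfitting at the robust end of the family.

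Gradient descent on separable data is well understood for losses that do not abandon examples. The theorems of Soudry et al. [9] and Nacson et al. [10] concern losses whose derivative does not vanish at $-\infty$. The rates in [11, 12, 13] are for convex losses; in particular, log-loss attains risk $O(\log^2t/(\gamma^2t))$ after $t$ steps [11]. Lyu and Li [14] assume that the data have already been separated at some time. These results do not cover $\alpha$-loss started at the origin for any $\alpha>1$, and we know of no earlier sharp condition for that problem.

Our upper bound starts from Novikoff's perceptron argument [15], with the mean gradient weight replacing the number of mistakes, as in Ji and Telgarsky [16]. We apply that argument at all time scales together and solve the resulting differential inequality. Our matching lower bound makes gradient descent simulate a sequence of projections onto moving half-planes, which is an instance of Moreau's catching-up algorithm [17].

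## 2 α-loss and Separable Binary Classification

Throughout, $\alpha\in(1,\infty]$, $\beta:=1-1/\alpha\in(0,1]$, and $\sigma(z):=1/(1+e^{-z})$.

**Definition 1** ([1, 3]). The margin-based $\alpha$-loss and its gradient weight are
$$\tilde l^\alpha(z):=\frac{1-\sigma(z)^\beta}{\beta},\qquad w(z):=-\frac{d}{dz}\tilde l^\alpha(z)=\sigma(z)^\beta\sigma(-z).$$

In the logistic model, a feature vector $X\in\mathbb R^d$ and its label $Y\in\{-1,1\}$ enter the loss only through $Z:=YX$. We write
$$R_\alpha(\theta):=\mathbb E\,\tilde l^\alpha(\langle\theta,Z\rangle),\qquad G(\theta):=\mathbb E\,w(\langle\theta,Z\rangle),\qquad \mathrm{err}(\theta):=\mathbb P[\langle\theta,Z\rangle\le0].$$

**Definition 2.** For $\gamma\in(0,1)$, let $\mathcal P_\gamma$ be the class of laws of $Z$, in any finite dimension, such that $\|Z\|\le1$ and $\langle u,Z\rangle\ge\gamma$ almost surely for some unit vector $u$. We set $\bar\gamma:=\sqrt{1-\gamma^2}$.

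This class contains empirical distributions, so the results below apply to both true and empirical risks.

**Proposition 1.** For all $z\in\mathbb R$,
$$\tfrac14\min\{e^{-z},e^{\beta z}\}\le w(z)\le\min\{e^{-z},e^{\beta z}\},\qquad |w'(z)|\le w(z).\tag{1}$$
Moreover, $\mathrm{err}(\theta)\le2R_\alpha(\theta)$. If $M\ge0$ and $\langle\theta,Z\rangle\ge-M$ almost surely, then
$$R_\alpha(\theta)\le\frac4\beta e^{\beta M}G(\theta).\tag{2}$$

We study the iteration
$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\eta_t\nabla R_\alpha(\theta_t)=\theta_t+\eta_t\,\mathbb E[w(\langle\theta_t,Z\rangle)Z],\qquad\eta_t>0,\tag{3}$$
and associate with it the quantities
$$a_t:=\eta_tG(\theta_t),\qquad A_t:=\sum_{j<t}a_j,\qquad\tau_t:=1+\sum_{j<t}\eta_j.$$

**Definition 3.** A run of (3) is *$\Lambda$-regular* if $a_t\le1$ and $\tau_{t+1}\le\Lambda\tau_t$ for all $t$.

By *gradient descent* (GD) we mean (3) with a fixed step size $\eta\in(0,1]$. This is $2$-regular. *Normalized gradient descent* (NGD) uses $\eta_t=\eta/\|\nabla R_\alpha(\theta_t)\|$.

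**Proposition 2.** Every $\Lambda$-regular run on a law in $\mathcal P_\gamma$ has the following properties.

1. $R_\alpha(\theta_t)$ is nonincreasing.
2. For all $t$,
$$\langle u,\theta_t\rangle\ge\gamma A_t,\qquad\|\theta_t\|^2\le2\sum_{j<t}a_j\log\tau_{j+1}+2\log\tau_t.\tag{4}$$
Consequently,
$$A_t\le1+2\gamma^{-2}\log\tau_t,\qquad\|\theta_t\|\le1+2\gamma^{-1}\log\tau_t.\tag{5}$$
3. If $\ell\ge0$ and $\tau_T\ge2\Lambda e^\ell$, then some $t<T$ satisfies $e^\ell\le\tau_t\le2\Lambda e^\ell$ and $G(\theta_t)\le C(1+\ell)e^{-\ell}$, where $C$ depends only on $\gamma$ and $\Lambda$.

Both propositions are proved in Appendix A. For log-loss, a small value of $G$ already implies a small error. For $\alpha>1$ it does not, because of the factor $e^{\beta M}$ in (2). The next definition measures the resulting cost.

**Definition 4.** Fix the step size of GD and let $\mathcal E(t):=\sup_{\mathcal P_\gamma}\mathrm{err}(\theta_t)$. The *training exponent* is
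$$\kappa(\alpha,\gamma):=\inf\{k>0:\ \mathcal E(t)=O(t^{-1/k})\},\qquad\inf\emptyset:=\infty.$$

Thus $\kappa$ is the least exponent for which $\epsilon^{-\kappa-o(1)}$ steps always suffice for error $\epsilon$. None of our bounds on $\kappa$ depends on the step size.

## 3 Main Results

### 3.1 The Margin Threshold

The condition $\gamma>\gamma_\alpha=\beta/(2+\beta)$ is equivalent to $\beta^2\bar\gamma^2<4\gamma^2(1+\beta)$. When it holds, we may define $\phi\in(0,\pi/2)$ and $\bar\kappa$ by
$$\cos\phi=\frac{\beta\bar\gamma}{2\gamma\sqrt{1+\beta}},\qquad\bar\kappa(\alpha,\gamma):=1+\frac\beta\gamma\,e^{(\pi-\phi)\cot\phi}.\tag{6}$$

**Theorem 1.** Let $\gamma>\gamma_\alpha$ and $k>\bar\kappa(\alpha,\gamma)$. There is $\tau_*=\tau_*(\alpha,\gamma,k,\Lambda)$ such that every $\Lambda$-regular run on every law in $\mathcal P_\gamma$ satisfies
$$R_\alpha(\theta_t)\le\tau_t^{-1/k}\qquad\text{whenever }\tau_t\ge\tau_*.$$
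In particular, $\kappa(\alpha,\gamma)\le\bar\kappa(\alpha,\gamma)$.

On a training set of size $n$, GD therefore reaches zero training error within $n^{\bar\kappa+o(1)}$ steps. The theorem also extends to two other standard algorithms.

**Corollary 1.** Let $\gamma>\gamma_\alpha$ and $k>\bar\kappa(\alpha,\gamma)$. The following hold for every law in $\mathcal P_\gamma$ once $T$ exceeds a constant depending only on $\alpha,\gamma,k,\eta$.

1. NGD with $\eta\le\gamma$ satisfies $R_\alpha(\theta_T)\le\exp\big(-\gamma^2(\eta T-1)/(2k)\big)$.
2. Stochastic gradient descent from the origin, with step size $\eta\le1$ and one fresh sample per step, satisfies $\min_{t\le T}R_\alpha(\theta_t)\le(1+\eta T)^{-1/k}$ with probability at least $1-1/\log T$.

Theorem 1 and Corollary 1 are proved in Appendix B. For the converse, let
$$r:=\frac{\beta(1-\gamma)}{2\gamma},$$
so that $r>1$ exactly when $\gamma<\gamma_\alpha$, and $r=1$ exactly when $\gamma=\gamma_\alpha$.

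**Theorem 2.**

1. Let $\gamma<\gamma_\alpha$ and $0<p\le\gamma(1-1/r)/5$. There is a law in $\mathcal P_\gamma$, supported on two points of $\mathbb R^2$, for which every run of (3) satisfies $\mathrm{err}(\theta_t)\ge p$ for all $t$.
2. If $\gamma=\gamma_\alpha$, then $\mathcal E(t)=\Omega(1/\log t)$. If $\gamma_\alpha<\gamma\le1/2$, then $\kappa(\alpha,\gamma)\ge1/(1-r)$.

Together with Theorem 1, this shows that $\kappa(\alpha,\gamma)$ is finite if and only if $\gamma>\gamma_\alpha$.

The proof is in Appendix C. Informally, GD raises the margin of a frequent point like $\log t$, and this lowers the margin of a rare point like $-\frac{1-\gamma}{2\gamma}\log t$. The weight of the rare point then decays like $t^{-r}$, so its total influence is finite when $r>1$.

### 3.2 The Exact Slowdown at Small Margins

The two-point example locates the threshold correctly, but it greatly underestimates the training time above the threshold. For small margins, the true exponent is the one in Theorem 1. For $b=2\cos\phi$ with $\phi\in(0,\pi/2)$, define
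$$K(b):=1+b\,e^{(\pi-\phi)\cot\phi}.$$

**Theorem 3.** If $\gamma\to0$ and $(\alpha-1)/\gamma\to b\in(0,2)$, then
$$\kappa(\alpha,\gamma)\to K(b).$$
The lower bound holds already for finitely supported laws in $\mathbb R^3$.

The proof is in Appendix D. It uses examples with widely separated probabilities, so that they begin to matter one after another. Each is learned in its turn, and learning it moves the iterate further from classifying one fixed example correctly.

The lower bounds in Theorems 2 and 3 also hold for features of norm exactly one, at the cost of one extra dimension. Replace each support point $z$ by the two equally likely points $(z,\pm\sqrt{1-\|z\|^2})$. By symmetry, the new coordinate of $\theta_t$ stays zero and the others are unchanged.

## 4 Illustration of Results

The tables below evaluate our formulas. Table 1 lists the critical margin for several values of $\alpha$, including values selected in the experiments of [1]. Conversely, for a given $\gamma<1/3$, a polynomial rate holds exactly for $\alpha<(1-\gamma)/(1-3\gamma)$. For small margins this bound is about $1+2\gamma$.

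Table 1: The critical margin.

| $\alpha$ | 1.1 | 1.5 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $\gamma_\alpha$ | $1/23$ | $1/7$ | $1/5$ | $3/11$ | $1/3$ |

Table 2 compares the limiting exponent with the two-point lower bound. As $b\uparrow2$, the two-point bound has a simple pole, whereas $\log K(b)\sim\pi/\sqrt{2-b}$.

Table 2: Training exponents as $\gamma\to0$ with $\alpha=1+b\gamma$.

| $b$ | $1/2$ | $1$ | $\sqrt2$ | $\sqrt3$ |
|---|---|---|---|---|
| Two-point bound $2/(2-b)$ | 1.33 | 2 | 3.41 | 7.46 |
| Exact limit $K(b)$ | 1.80 | 4.35 | 15.9 | 162 |

These are worst-case statements. A particular dataset may tolerate a much larger $\alpha$.

## 5 Concluding Remarks

We have found the exact margin that gradient descent needs in order to learn separable data at a polynomial rate under $\alpha$-loss, and the exact exponent of that rate in the small-margin limit. For a fixed $\gamma>\gamma_\alpha$, our upper and lower bounds on $\kappa(\alpha,\gamma)$ do not coincide, and its value remains open. It would also be interesting to find the corresponding threshold for multiclass $\alpha$-loss.

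# Appendices

## A Proofs of the Preliminary Propositions

### A.1 Proof of Proposition 1

*Proof.* The bounds on $w$ follow from $\frac12\min\{1,e^z\}\le\sigma(z)\le\min\{1,e^z\}$. Also, $w'/w=\beta\sigma(-z)-\sigma(z)\in[-1,1]$. The loss is nonnegative and decreasing, and $\tilde l^\alpha(0)\ge1/2$, so $\mathrm{err}\le2R_\alpha$.

For $z\ge0$ we have $\tilde l^\alpha(z)\le-\log\sigma(z)\le e^{-z}\le4w(z)$. For $-M\le z<0$ we have $\tilde l^\alpha(z)\le1/\beta\le(4/\beta)e^{\beta M}w(z)$. Taking expectations gives (2). ∎

### A.2 Proof of Proposition 2

*Proof.* Let $v=\theta_{t+1}-\theta_t$, so that $\|v\|\le a_t\le1$.

*Part 1.* By (1), $|w'(m+x)|\le e^{|x|}w(m)$. For $|x|\le1$, Taylor's formula therefore gives
$$\tilde l^\alpha(m+x)-\tilde l^\alpha(m)+w(m)x\le w(m)(e^{|x|}-1-|x|)\le w(m)x^2.$$
Hence $R_\alpha(\theta_{t+1})-R_\alpha(\theta_t)\le(G(\theta_t)-1/\eta_t)\|v\|^2\le0$.

*Part 2.* Summing $\langle u,v\rangle\ge\gamma a_t$ gives the first inequality in (4). For the second, note that for all real $m$ and $\ell$,
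$$w(m)(m+\tfrac12-\ell)\le e^{-m}\max\{m+\tfrac12-\ell,0\}\le e^{-\ell},$$
because $x\le e^{x-1}$. Take $m=\langle\theta_t,Z\rangle$ and $\ell=\log\tau_{t+1}$. Since $\|v\|^2\le a_t$,
$$\|\theta_{t+1}\|^2-\|\theta_t\|^2\le2\eta_t\,\mathbb E[w(m)(m+\tfrac12)]\le2a_t\log\tau_{t+1}+\frac{2\eta_t}{\tau_{t+1}}.$$
Now sum, using $\eta_t/\tau_{t+1}\le\log(\tau_{t+1}/\tau_t)$.

From (4) we get $\gamma^2A_t^2\le\|\theta_t\|^2\le2(A_t+1)\log\tau_t$. This implies the bound on $A_t$ in (5), and substituting that bound back gives the one on $\|\theta_t\|$.

*Part 3.* Let $t_0$ and $t_1$ be the first indices with $\tau_{t_0}\ge e^\ell$ and $\tau_{t_1}\ge2\Lambda e^\ell$. Regularity gives $\tau_{t_0}\le\Lambda e^\ell$ and $\tau_{t_1}\le2\Lambda^2e^\ell$. Thus
$$\sum_{t_0\le t<t_1}\eta_t\ge\Lambda e^\ell,\qquad\sum_{t_0\le t<t_1}\eta_tG(\theta_t)\le A_{t_1}\le C(1+\ell).$$
The index in $[t_0,t_1)$ with the smallest $G(\theta_t)$ has the required properties. ∎

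## B Proof of Theorem 1

We first solve a continuous problem in which $s$ represents logarithmic time.

**Lemma 1.** Let $\gamma>\gamma_\alpha$ and $k>1$, and let $x:[0,k]\to[0,\infty)$ be bounded and measurable. Suppose that for almost every $s\in(1,k)$ there is $y\in\mathbb R$ with
$$x(s)^2+y^2\le2sx(s)-2\int_0^sx,\qquad\bar\gamma y-\gamma x(s)\ge\frac\gamma\beta(s-1).\tag{7}$$
Then $k\le\bar\kappa(\alpha,\gamma)$.

*Proof.* Define the Lipschitz functions
$$F(s):=s^2-2\int_0^sx,\qquad D(s):=\gamma s+\frac\gamma\beta(s-1),\qquad Q:=F-D^2.$$
Let $\xi:=s-x(s)$, which equals $F'/2$ almost everywhere. Then (7) reads
$$\xi^2+y^2\le F,\qquad c:=\gamma\xi+\bar\gamma y\ge D.$$
Since $(\gamma,\bar\gamma)$ is a unit vector, we get $D\le c\le\sqrt F$ and $\xi\le\gamma c+\bar\gamma\sqrt{F-c^2}$. In particular, $Q\ge0$ on all of $[1,k]$ by continuity.

The bound on $\xi$ is decreasing in $c$ on $[\gamma\sqrt F,\sqrt F]$, and $D\ge\gamma s\ge\gamma\sqrt F$. Hence $\xi\le\gamma D+\bar\gamma\sqrt Q$. Since $D'=\gamma+\gamma/\beta$, we obtain $Q'/2\le\bar\gamma\sqrt Q-\gamma D/\beta$.

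Put $\rho:=D/\sqrt{1+\beta}$, so that $\rho'=\gamma\sqrt{1+\beta}/\beta$. By (6), the last inequality becomes
$$\tfrac12Q'\le\rho'\big(2\cos\phi\,\sqrt Q-\rho\big)\qquad\text{almost everywhere on }(1,k).\tag{8}$$

Consider the point $\zeta:=\sqrt Q-\rho e^{-i\phi}$, which lies in the open upper half-plane, and the function
$$V(Q,\rho):=\log|\zeta|-\cot\phi\,\arg\zeta.$$
Its level sets in the $\zeta$-plane are logarithmic spirals. Differentiation gives
$$\partial_QV=\frac1{2|\zeta|^2},\qquad\partial_\rho V=\frac{\rho-2\cos\phi\,\sqrt Q}{|\zeta|^2}.$$
Both derivatives extend continuously to $Q=0$, so $V$ is $C^1$ on $\{Q\ge0,\rho>0\}$. By (8), $V(Q(s),\rho(s))$ is nonincreasing. As $V$ increases with $Q$ and $Q(1)\le\bar\gamma^2$, it follows that
$$\log\rho(k)-(\pi-\phi)\cot\phi=V(0,\rho(k))\le V\big(\bar\gamma^2,\gamma/\sqrt{1+\beta}\big).$$
At the point on the right, $\arg\zeta>0$ and
$$|\zeta|^2=\bar\gamma^2-\frac{\beta\bar\gamma^2}{1+\beta}+\frac{\gamma^2}{1+\beta}=\frac1{1+\beta}.$$
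Therefore $D(k)\le e^{(\pi-\phi)\cot\phi}$. The lemma follows because $D(k)\ge\gamma(k-1)/\beta$. ∎

### B.1 Proof of Theorem 1

*Proof.* Suppose the theorem fails for some $k>\bar\kappa$. Then there is a sequence of laws, $\Lambda$-regular runs and times $T$ for which $L:=(\log\tau_T)/k\to\infty$ and $R_\alpha(\theta_T)>e^{-L}$. By Proposition 2,
$$R_\alpha(\theta_t)>e^{-L}\qquad\text{for all }t\le T.\tag{9}$$
For $s\in[0,k]$, let
$$x_L(s):=\frac{\gamma^2}L\sum_{j<T}a_j\,\mathbf 1[\log\tau_{j+1}\le sL].$$
These functions are nondecreasing, and they are uniformly bounded by (5). By Helly's selection theorem, we may assume that they converge pointwise to a nondecreasing function $x$.

Fix a continuity point $s\in(1,k)$ of $x$. For large $L$, part 3 of Proposition 2 with $\ell=sL$ gives $t<T$ such that
$$s_L:=\frac{\log\tau_t}L\to s,\qquad G(\theta_t)\le e^{-sL+o(L)}.\tag{10}$$
Monotonicity of $x_L$ and continuity of $x$ at $s$ imply $\gamma^2A_t/L=x_L(s_L)\to x(s)$. Summation by parts and bounded convergence give
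$$\frac{\gamma^2}{L^2}\sum_{j<t}a_j\log\tau_{j+1}=s_Lx_L(s_L)-\int_0^{s_L}x_L\ \longrightarrow\ sx(s)-\int_0^sx.$$
Let $y_L:=(\gamma/L)\|\theta_t-\langle u,\theta_t\rangle u\|$. This sequence is bounded by (5); let $y$ be a limit point. Multiplying the second inequality in (4) by $\gamma^2/L^2$, and using $\langle u,\theta_t\rangle\ge\gamma A_t$, we obtain the first inequality in (7).

Almost surely, $Z$ has component at least $\gamma$ along $u$ and a component of norm at most $\bar\gamma$ orthogonal to $u$. Hence
$$\langle\theta_t,Z\rangle\ge-M_L,\qquad M_L:=\frac L\gamma\big(\bar\gamma y_L-\gamma x_L(s_L)\big).$$
Combining (2), (9) and (10) gives $\beta\max\{M_L,0\}\ge(s-1)L-o(L)$. Since $s>1$, this yields the second inequality in (7).

Thus (7) holds for all but countably many $s\in(1,k)$. Lemma 1 gives $k\le\bar\kappa$, a contradiction. ∎

### B.2 Proof of Corollary 1

*Proof.* For NGD, the inequalities $\gamma G\le\|\nabla R_\alpha\|\le G$ give $\eta\le a_t\le\eta/\gamma\le1$. Each step has length at most one, so (1) gives $G(\theta_t)\ge G(\theta_{t-1})/e$. Hence $\eta_t\le(e/\gamma)\eta_{t-1}\le(e/\gamma)\tau_t$ for $t\ge1$. Also $\eta_0\le1/w(0)\le4$, so the run is $(1+4/\gamma)$-regular. Finally, $A_t\ge\eta t$ and (5) give $\log\tau_t\ge\gamma^2(\eta t-1)/2$. The first claim now follows from Theorem 1.

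For stochastic gradient descent with samples $Z_t$, redefine $a_t:=\eta w(\langle\theta_t,Z_t\rangle)$. The proofs of (4) and (5) apply along each sample path. Since $\mathbb E\sum_{t<T}\eta G(\theta_t)=\mathbb EA_T$, Markov's inequality shows that
$$\sum_{t<T}\eta G(\theta_t)\le(1+2\gamma^{-2}\log\tau_T)\log T$$
with probability at least $1-1/\log T$. On this event, the argument for part 3 of Proposition 2 still gives (10). The contradiction in Appendix B.1 used only (2), (4), (5), (9) and (10). It therefore rules out (9) on this event for all large $T$. ∎

## C Proof of Theorem 2

*Proof.* In all cases $\gamma\le1/2$. Put mass $1-p$ on $h$ and mass $p$ on $z$, where
$$h:=\big(\gamma,\ \gamma(1+\gamma)/\bar\gamma\big),\qquad z:=(\gamma,-\bar\gamma).$$
We have $\|z\|=1$, $\langle h,z\rangle=-\gamma$, and $\|h\|^2=2\gamma^2/(1-\gamma)=\beta\gamma/r\le1$. The law belongs to $\mathcal P_\gamma$ with $u=(1,0)$.

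Write $\theta_t=U_th+B_tz$. The two margins are
$$m_t=\|h\|^2U_t-\gamma B_t,\qquad m_t'=-\gamma U_t+B_t.$$
The coefficients start at zero and increase by $\eta_t(1-p)w(m_t)$ and $\eta_tp\,w(m_t')$, respectively.

*Part 1.* Let $\rho:=\gamma(1-1/r)$. We show by induction that $B_t\le\rho U_t$. If this holds at time $t$, then
$$m_t\ge(\|h\|^2-\gamma^2)U_t\ge0,\qquad\beta m_t'\le-\frac{\beta\gamma}rU_t=-\|h\|^2U_t\le-m_t.$$
By (1), $w(m_t')\le e^{-m_t}\le4w(m_t)$. The increment of $B_t$ is therefore at most $4p/(1-p)\le\rho$ times that of $U_t$, which completes the induction. The display also shows that $m_t'\le0$ for all $t$, so $\mathrm{err}(\theta_t)\ge p$.

*Part 2.* Fix a horizon $T$, and let
$$c:=\frac{\eta\|h\|^2}{8e},\qquad p:=\Big(e\sum_{t<T}(1+ct)^{-r}\Big)^{-1}\le\frac12,\qquad x_t:=\|h\|^2U_t.$$
As long as $B_t\le1$, we have $|m_t-x_t|\le1$, so $w(m_t)\ge e^{-x_t}/(4e)$ by (1). This gives $x_{t+1}\ge x_t+ce^{-x_t}$, and hence $e^{x_t}\ge1+ct$. Consequently,
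$$\beta m_t'\le1-rx_t\le1-r\log(1+ct),\qquad B_{t+1}-B_t\le ep(1+ct)^{-r}.$$
By induction and the choice of $p$, we have $B_t\le1$ for all $t\le T$. For large $T$ it follows that $m_T'<0$, so $\mathcal E(T)\ge p$. Finally, $p=\Omega(1/\log T)$ if $r=1$, and $p=\Omega(T^{r-1})$ if $r<1$. ∎

## D Proof of Theorem 3

In the stated limit, $\beta/\gamma\to b$, so $\bar\kappa(\alpha,\gamma)\to K(b)$. By Theorem 1 and the continuity of $K$, it remains to show that $\liminf\kappa(\alpha,\gamma)\ge K(b_0)$ for each fixed $b_0\in(0,b)$. We begin by discretizing the spiral of Lemma 1.

**Lemma 2.** For every $\omega>0$ there are an integer $N\ge1$, times $1=s_0<\dots<s_N$, points $\mathbf x_j=(x_j,y_j)$ with $\mathbf x_0=0$, and unit vectors $\nu_j=(c_j,c_j')$ with positive entries, such that:

1. $s_j=1+b_0y_j$, $\ s_j-s_{j-1}\le\omega/2$, and $s_N\ge K(b_0)-\omega$.
2. For $1\le j\le N$, the vector $\mathbf x_j-\mathbf x_{j-1}$ is a positive multiple of $\nu_j$, and $\langle\mathbf x_j,\nu_j\rangle=c_js_j$.
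3. The ratios $c_j'/c_j$ are strictly decreasing in $j$.

*Proof.* Write $b_0=2\cos\phi$. For small $\varepsilon>0$, define real numbers $\xi_j,y_j$ by
$$\zeta_j:=(1-\varepsilon e^{i\phi})^{-j}=\xi_j+y_je^{i(\pi-\phi)}.$$
At each step, $\arg\zeta_j$ increases by $\varepsilon\sin\phi+O(\varepsilon^2)$ and $\log|\zeta_j|$ increases by $\varepsilon\cos\phi+O(\varepsilon^2)$. Let $N$ be the last index before the argument reaches $\pi-\phi$. For $1\le j\le N$, both $\xi_j$ and $y_j$ are positive, and $\xi_j/y_j$ is strictly decreasing. As $\varepsilon\to0$, these numbers stay bounded and $y_N\to e^{(\pi-\phi)\cot\phi}$.

The identity $\zeta_j-\zeta_{j-1}=\varepsilon e^{i\phi}\zeta_j$ says that
$$y_j-y_{j-1}=\varepsilon\xi_j,\qquad\xi_j-\xi_{j-1}=\varepsilon(b_0\xi_j-y_j).$$
Set $s_j:=1+b_0y_j$ and $x_j:=s_j-\xi_j$, and let $\nu_j$ be the unit vector along $(y_j,\xi_j)$. Then $\mathbf x_j-\mathbf x_{j-1}=\varepsilon(y_j,\xi_j)$, and $\mathbf x_j-(s_j,0)=(-\xi_j,y_j)$ is orthogonal to $\nu_j$. All three properties hold for small enough $\varepsilon$. ∎

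### D.1 The Construction

Fix $\omega$ and the objects in Lemma 2. Let $\delta:=\sqrt{\beta/b_0}$, so that $\delta\to0$ and $\gamma/\delta^2\to b_0/b<1$. Given a horizon $T$, define $L$ by $\tau_T=e^{s_NL}$.

In what follows, $\delta$ is sufficiently small, and $L$ is sufficiently large once all other parameters are fixed. Implied constants depend only on $b$, $b_0$ and the objects in Lemma 2. In particular, any quantity that vanishes as $L\to\infty$ is $O(\delta)$.

Let $Z$ take the following values in $\mathbb R^3$:
$$\begin{aligned}
z_0&:=(\delta,-\sqrt{1-\delta^2},0)&&\text{with probability }e^{-(1+\omega)L},\\
z_j&:=\tfrac12(\delta c_j,\delta c_j',-c_j)&&\text{with probability }e^{-s_{j-1}L},\quad1\le j\le N,\\
h&:=(0,0,\delta)&&\text{with the remaining probability, which is at least }\tfrac12.
\end{aligned}$$
All of these points have norm at most one. For $u:=(\sqrt{1-\gamma^2/\delta^2},0,\gamma/\delta)$ and $j\ge1$,
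$$\langle u,h\rangle=\gamma,\qquad\langle u,z_0\rangle=(1+o(1))\delta,\qquad\langle u,z_j\rangle=\tfrac12c_j\big(1-b_0/b+o(1)\big)\delta.$$
Since $\gamma=O(\delta^2)$, the law belongs to $\mathcal P_\gamma$.

Run GD, write $\theta_t=(\theta_{t,1},\theta_{t,2},\theta_{t,3})$, and rescale:
$$\ell_t:=\frac{\log\tau_t}L,\qquad\mathbf v_t=(v_{t,1},v_{t,2}):=\frac{\delta^2}L(\theta_{t,1},\theta_{t,2}),\qquad m_t:=\frac\delta L\theta_{t,3}.$$
For $t\le T$, (5) gives $\|\mathbf v_t\|=O(1)$ and $|m_t|=O(1/\delta)$. The margins satisfy
$$\langle\theta_t,h\rangle=Lm_t,\qquad\langle\theta_t,z_j\rangle=\frac L{2\delta}\big(\langle\mathbf v_t,\nu_j\rangle-c_jm_t\big),\qquad\beta\langle\theta_t,z_0\rangle=\big(-b_0v_{t,2}+O(\delta)\big)L.\tag{11}$$

Each step adds to $\theta_t$ a positive multiple of each support point. We call the sum of these multiples up to time $t$ the *coefficient* of that point, and we write $B_t$ for the coefficient of $z_0$. The point $h$ does not move $\mathbf v_t$. For $j\ge1$, the point $z_j$ moves it in direction $\nu_j$, by at most $1/L$ per step.

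Let $T_j$ be the first time at which $\ell_t\ge s_j$. Then $T_N=T$ and $\eta T_j\le e^{s_jL}$.

**Lemma 3.** For $0\le j\le N$, we have $\mathbf v_{T_j}=\mathbf x_j+O(\delta)$ and $B_{T_j}\le(j+1)/(N+1)$.

*Proof.* We first identify when a point $z_i$ with $i\ge1$ can move the iterate appreciably. Only $h$ increases $m_t$, so
$$e^{Lm_{t+1}}\le e^{Lm_t}\big(1+2\eta w(Lm_t)\big)\le e^{Lm_t}+2\eta.$$
Hence $m_t\le\ell_t+(\log2)/L$. By (1), the steps at which $\langle\theta_t,z_i\rangle\ge s_NL$ add at most $\eta Te^{-s_NL}\le1$ to the coefficient of $z_i$. By (11), apart from a total displacement of at most $1/L$, the point $z_i$ therefore moves $\mathbf v_t$ only at steps where
$$\langle\mathbf v_t,\nu_i\rangle\le c_i\ell_t+3s_N\delta.\tag{12}$$

We now use induction on $j$. At time $T_0$, each $z_i$ with $i\ge1$ has coefficient at most one, and $B_{T_0}\le e^{-\omega L}$. This proves the case $j=0$. Assume the claim for $j-1$, and consider the stage $T_{j-1}\le t\le T_j$.

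*Step 1: The point $z_0$ and the points $z_i$ with $i>j$ are negligible.* As long as $B_t\le1$, neither coordinate of $\mathbf v_t$ can decrease by more than $1/L$ over any time interval. Thus $v_{t,2}\ge y_{j-1}-O(\delta)$ during the stage. By (1) and (11), the increase in $B_t$ is then at most
$$\exp\big((s_j-1-\omega-b_0y_{j-1}+O(\delta))L\big)\le\exp\big((-\omega/2+O(\delta))L\big)\le\frac1{N+1}.$$
So $B_t\le(j+1)/(N+1)\le1$ throughout the stage. In particular, until time $T_j$, every $\langle\mathbf v_t,\nu_i\rangle$ is nondecreasing up to an error of $1/L$. For $i>j$, the coefficient of $z_i$ is at most $\eta T_je^{-s_{i-1}L}\le1$.

*Step 2: Each $z_i$ is learned soon after logarithmic time $s_{i-1}$.* We claim that, for a sufficiently large constant $C$,
$$\langle\mathbf v_t,\nu_i\rangle\ge c_i\ell_t-3\delta\qquad\text{if }1\le i\le j,\quad t\le T_j,\quad\ell_t\ge s_{i-1}+C\delta.\tag{13}$$
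Apply part 3 of Proposition 2 with $\Lambda=2$ and $e^\ell=\tau_t/4$. It gives $t'<t$ with $G(\theta_{t'})\le e^{(\delta-\ell_t)L}$. Therefore
$$w(Lm_{t'})\le2e^{(\delta-\ell_t)L},\qquad w(\langle\theta_{t'},z_i\rangle)\le e^{(1-C)\delta L}.$$
Both margins are at least $-O(L/\delta)$. For the first, this follows from $|m_{t'}|=O(1/\delta)$. For the second, it follows from (11), $\|\mathbf v_{t'}\|=O(1)$ and $m_{t'}\le s_N+1$.

Since $\beta=b_0\delta^2$, a negative margin of this size has weight at least $\frac14e^{-O(\delta)L}$ by (1), with an implied constant independent of $C$. For $C$ large and $\delta$ small, both margins must therefore be nonnegative. Then (1) gives $m_{t'}\ge\ell_t-2\delta$, and (11) gives
$$\langle\mathbf v_{t'},\nu_i\rangle\ge c_im_{t'}\ge c_i\ell_t-2\delta.$$
The monotonicity from Step 1 now proves (13).

*Step 3: The points $z_i$ with $1\le i<j$ contribute $O(\delta)$ during the stage.* At time $T_{j-1}$, (13) gives $\langle\mathbf v_t,\nu_i\rangle\ge c_is_{j-1}-3\delta$. While $\ell_t<s_{j-1}+C\delta$, condition (12) requires this inner product to be at most $c_is_{j-1}+O(\delta)$. Each displacement caused by $z_i$ raises the inner product by the length of that displacement, and the other points lower it by at most $1/L$ in total. So $z_i$ contributes $O(\delta)$ during this initial window.

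After the window, (13) applies to $\nu_j$. Since $v_{t,2}\ge y_1-O(\delta)$,
$$\frac{\langle\mathbf v_t,\nu_i\rangle}{c_i}=\frac{\langle\mathbf v_t,\nu_j\rangle}{c_j}+\Big(\frac{c_i'}{c_i}-\frac{c_j'}{c_j}\Big)v_{t,2}\ge\ell_t+\Big(\frac{c_i'}{c_i}-\frac{c_j'}{c_j}\Big)y_1-O(\delta).$$
The middle term on the right is a positive constant by Lemma 2. Hence (12) fails for the rest of the stage.

*Step 4: The contribution of $z_j$.* By Steps 1 and 3,
$$\mathbf v_t=\mathbf x_{j-1}+\rho_t\nu_j+O(\delta),$$
where $\rho_t$ is the displacement caused by $z_j$ since time $T_{j-1}$. Let $\rho^*:=c_js_j-\langle\mathbf x_{j-1},\nu_j\rangle$. By Lemma 2, $\rho^*>0$ and $\mathbf x_j=\mathbf x_{j-1}+\rho^*\nu_j$.

Inequality (13) at time $T_j$ gives $\rho_{T_j}\ge\rho^*-O(\delta)$. In particular, (12) holds for $z_j$ at some step of the stage. Applying it at the last such step gives $\rho_{T_j}\le\rho^*+O(\delta)$. Thus $\mathbf v_{T_j}=\mathbf x_j+O(\delta)$, which completes the induction. ∎

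### D.2 Proof of Theorem 3

*Proof.* By Lemma 3 and (11),
$$\beta\langle\theta_T,z_0\rangle=\big(-b_0y_N+O(\delta)\big)L<0.$$
So, once $\delta$ is small enough, every sufficiently large $T$ satisfies
$$\mathcal E(T)\ge e^{-(1+\omega)L}=(1+\eta T)^{-(1+\omega)/s_N}.$$
It follows that
$$\liminf\kappa(\alpha,\gamma)\ge\frac{s_N}{1+\omega}\ge\frac{K(b_0)-\omega}{1+\omega}.$$
Letting $\omega\downarrow0$ and then $b_0\uparrow b$ completes the proof. ∎
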